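# Forgetful Players with Large Menus: Efficiency in Two-Player Games and Games with a Veto Player

Claude

*Autonomous unpublished manuscript*

JEL: C7, D8

## Abstract

We study the limited-memory players of Huck and Sarin when each has a large menu of options and misremembers, on average, a fixed small number of payoffs per period. Evaluation rules are symmetric, continuous and strictly increasing, and false memories range over an interval wider than the range of payoffs. Games are finite, or continuous with finely rounded payoffs. In every two-player game, the players spend nearly all their time at outcomes that are Pareto efficient and individually rational, up to twice the weight of one remembered payoff. With more players, play lies in the α-core to the same accuracy, provided the game has a veto player. In particular, averaging players with long enough memories cooperate in the Prisoner's Dilemma, although they defect if the menu is fixed and mistakes vanish.

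## 1 Introduction

People who remember only a few past payoffs, and not always correctly, seem badly placed to cooperate. This paper shows that in a large class of games they can do so nonetheless, if they have many options to choose from.

We use the model of Huck and Sarin (1999), which extends that of Sarin (2000) to games. For each of her options a player keeps the last $H$ payoffs it has given her. She evaluates these records by a monotonic rule, such as the average, and picks the best. She observes nothing but her own payoffs and never experiments on purpose. Now and then, however, a remembered payoff is replaced by a false one.

Huck and Sarin show that, without mistakes, play in a generic game comes to rest, and that the possible resting points are the profiles that give everyone at least her maxmin payoff. To select among these they let the probability of a mistake vanish. They obtain efficiency for the maximum rule in games of common interest, and defection for the minimum rule in the Prisoner's Dilemma. For the average rule with $H>1$, their only selection result concerns games solvable by iterated uniform dominance. They leave open what such players achieve in general games.

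We answer this question for all two-player games, and for a class of larger ones, in a different limit. Each player has $K$ options, which may be points on a fine grid or many ways of carrying out a few strategies. Each remembered payoff is corrupted with probability $\lambda/K$ per period, so the expected number of mistakes per period stays fixed as $K$ grows. Evaluation rules are symmetric, continuous and strictly increasing, and ties favor the option in use. Payoffs are recorded with finite precision. False memories are drawn from an interval wider than the range of payoffs.

We first show that in every game, when $K$ is large, play is settled and individually rational (up to rounding) in all but a fraction $O(\lambda)$ of periods. Our main result, Proposition 3, concerns games with a *veto player*, that is, a player without whom no coalition can guarantee all its members more than their maxmin payoffs. Every two-player game has one. In such games settled play lies in the α-core of Aumann (1961), up to an error that is less than $2/H$ for the average rule. In a finite game the error disappears once $H$ is large. The result holds from any initial memories and over any horizon that is long compared with $K$. It yields cooperation in the Prisoner's Dilemma, and nearly monopoly profits in a Cournot oligopoly where any firm can flood the market.

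The reason is that a large menu gives each player a *benchmark*, the level up to which the evaluations of her unused options have piled up. Mistakes keep lifting options above this level, so the benchmark rises unless she keeps trying them and being disappointed. A veto player who is searching in this way can unsettle the others until all are searching together. If some coalition could secure payoffs well above its members' benchmarks, it would then stumble on them and stop searching, and the benchmarks would rise. In the long run, therefore, no such coalition exists.

Several papers obtain efficiency from payoff information alone. The rule of Marden, Young and Pao (2014) maximizes the sum of payoffs in finite interdependent games, and that of Pradelski and Young (2012) selects efficient Nash equilibria. Both give players moods, with transition probabilities that are suitably chosen functions of payoffs. Arieli and Babichenko (2012) reach the approximate efficient boundary of generic two-player games with players who test blocks of payoffs against their lifetime average. Karandikar, Mookherjee, Ray and Vega-Redondo (1998) obtain cooperation in a class of symmetric $2\times2$ games from evolving aspirations. Our players have neither moods nor aspirations, and their mistakes are independent of their payoffs.

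Closer to our players are learning algorithms that keep one value for each action. Banchio and Mantegazza (2023) show how simultaneous switching sustains partial cooperation among Q-learners, and simultaneous switching matters here too. Dolgopolov (2024), Douglas, Provost and Sundararajan (2026) and Liu, Xu and Zhao (2026) give conditions under which related learners cooperate or defect in the Prisoner's Dilemma. We know of no earlier efficiency theorem for learners of this kind that covers all two-player games.

Our argument borrows three ideas. The benchmark is a self-organized threshold of the kind found by Bak and Sneppen (1993). We separate a slowly moving empirical distribution from fast stationary variables, as in the averaging method of Hunt and Kurtz (1994). And search spreads among our players much as discontent does in Young (2009).

Section 2 sets out the model, and Section 3 shows that play is usually settled. Section 4 constructs the benchmarks. Section 5 proves the main result. Section 6 discusses the assumptions, and Section 7 concludes.

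## 2 The Model

Let $\Gamma=(I,S,u)$ be a game with players $I=\{1,\dots,n\}$. Each strategy set $S^i$ is a compact metric space, possibly finite, and each payoff function $u^i:S\to[0,1)$ is continuous. Player $i$'s maxmin payoff is
$$v^i=\max_{s^i}\min_{s^{-i}}u^i(s^i,s^{-i}).$$

For each $K$, player $i$ has a menu of $K$ *options*. Each option carries out some strategy in $S^i$, and several may carry out the same one. We assume that menus are *rich*: for every nonempty open subset of $S^i$, the fraction of options whose strategies lie in it stays bounded away from zero as $K\to\infty$. Evenly spaced grids on an interval are rich. So are menus divided evenly among the strategies of a finite game.

Payoffs are recorded with finite precision. At the profile $s$, player $i$ records a number $\tilde u^i(s)$ within $\omega\ge0$ of $u^i(s)$. These numbers lie in a finite set $V\subset[0,1)$ that does not depend on $K$, and we write $\bar u=\max V$. In a finite game we take $\tilde u=u$ and $\omega=0$.

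Each option has a *record* $m=(m_1,\dots,m_H)\in[0,1]^H$, where $H\ge2$ and $m_1$ is the most recent item. Player $i$ evaluates records by a rule $f^i$.

**Definition 1** An *evaluation rule* is a function $f:[0,1]^H\to[0,1]$ that is continuous, symmetric and strictly increasing in each item, normalized so that $f(x,\dots,x)=x$.

Players may use different rules. Let $\delta$ be the largest change in any player's evaluation that can result from altering one item. For the average, $\delta=1/H$. Optimistic and pessimistic rules are obtained by setting $f(m)=g^{-1}\big(\frac1H\sum_hg(m_h)\big)$ with $g$ continuous, strictly increasing, and convex or concave. For these, too, $\delta\to0$ as $H\to\infty$.

We require rounding to be fine relative to the rules:
$$f^i(1,x,\dots,x)>x+2\omega\qquad\text{for all }i\text{ and all }x\in[0,\bar u].\tag{1}$$
This is automatic when $\omega=0$. It implies $2\omega<\delta$.

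The state at the start of a period consists of all records, together with the option each player last used, which we call her option *in use*. Each period has three stages.

1. *Forgetting.* Each item of each record is replaced, independently and with probability $\varepsilon$, by a draw from a distribution $\nu^i$. This distribution has support $[0,1]$ and no atom at $1$. We call a replacement a *mistake*.
2. *Choice.* A player keeps the option in use if none has a higher evaluation. Otherwise she *switches* to a best option, chosen uniformly if there are several.
3. *Play.* Her recorded payoff becomes the most recent item of the chosen option's record, and the oldest item is dropped.

Except in Proposition 4 we set $\varepsilon=\lambda/K$, where $\lambda>0$ is fixed. A player then makes $\lambda H$ mistakes per period on average.

**Definition 2** Periods of a given kind have *frequency at most $q$* if the expected fraction of such periods among the first $T_K$ has upper limit at most $q$ as $K\to\infty$. This must hold for every sequence of initial states and every sequence of horizons with $T_K/K\to\infty$.

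## 3 Settled Play

In this section we show that players rarely switch when $\lambda$ is small.

**Definition 3** Period $t$ is *settled* if no player switches in periods $t+1,\dots,t+H$.

The following lemma bounds switches by mistakes along every path. Let $N=|V|^H$ and $c=3(N+H)$.

**Lemma 1** *Fix a player, a real number $y$ and an interval of periods. Let $Y$ be the number of her options evaluated above $y$ at the start. Let $M$ be the number of times that a forgetting stage alters one of her records and leaves it evaluated above $y$. Then she switches to an option evaluated above $y$ at most $c(Y+M+1)$ times.*

**Proof.** Call the $M$ alterations *high*, and call a record *clean* if all its items lie in $V$. We give each record a rank between $0$ and $N+H$.

- A record evaluated at most $y$ has rank $0$.
- The rank of a clean record above $y$ is the position of its evaluation in the increasing list of all evaluations of clean records.
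- Any other record has rank $N$ plus the number of plays needed to make it clean.

Let $\Psi\ge0$ be the total rank of the options not in use. Initially $\Psi\le(N+H)Y$. Play does not change $\Psi$, and forgetting raises it by at most $(N+H)M$ in total.

Divide time into *spells*, each running from one switch to the next. Through these two switches, a complete spell contributes to $\Psi$ the final rank of its option minus the initial rank. The incomplete first spell contributes at most $N+H$, and the incomplete last spell at most $0$. At most $M$ spells contain a high alteration, and each of these contributes at most $N+H$.

Consider a complete spell with no high alteration. If its option ends at or below $y$, the contribution is at most $0$, and it is at most $-1$ if the option began above $y$. Suppose instead that the option ends above $y$. Its successor is then also above $y$, so the successor's record was not altered during the spell. The option in use therefore began at least as high as its successor and ended strictly lower. It was above $y$ at every choice stage, so no mistake hit it. If it began clean, it ends clean with a lower evaluation. If not, it is now clean or needs fewer plays to become so. In both cases the contribution is at most $-1$.

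Hence at most $(N+H)(Y+2M+1)+M+1$ spells begin with a switch to an option above $y$. $\square$

**Proposition 1** *In every game, unsettled periods have frequency at most $C\lambda$, where $C=ncH^2$.*

**Proof.** Apply Lemma 1 with $y<0$. In $T$ periods a player switches at most $c(K+\lambda HT+1)$ times on average. Each switch makes at most $H$ periods unsettled. $\square$

## 4 Benchmarks

To find out where play settles, we look at the process from a randomly chosen period. Fix $\lambda$, the initial states, and horizons with $T_K/K\to\infty$.

Identify an option with the pair $(s,m)$ formed by its strategy and its record. Let $\mu^i(t)$ be the empirical distribution of player $i$'s options at the start of period $t$. The profile $\mu(t)$ lies in a compact metric space $\mathcal M$, whose metric $d$ is the largest of the players' Prokhorov distances. For each player we also follow four numbers:

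- $a^i(t)$, her highest evaluation at the start of period $t$;
- $e^i(t)$, the evaluation of her chosen option at the choice stage;
- $\chi^i(t)$, which is $1$ if she switches and $0$ otherwise;
- $x^i(t)\in V$, her recorded payoff.

Let $\zeta(t)$ be the path of these numbers from period $t$ onwards. It lies in a compact product space $Z$, whose coordinates we write as $a^i_l,e^i_l,\chi^i_l,x^i_l$ for $l\ge0$.

Let $\theta$ be uniform on $\{0,\dots,T_K-1\}$ and independent of the process. Every subsequence of values of $K$ has a further subsequence along which the law of $(\mu(\theta),\zeta(\theta))$ converges. To bound frequencies it is enough to work along such a subsequence, and we do so from now on. Let $Q$ be the limit, $\Pi$ its marginal on $\mathcal M$, and $Q_\mu$ the conditional law of the path given $\mu$. "Almost every $\mu$" refers to $\Pi$.

We use two facts repeatedly. First, shifting $\theta$ by $l\le K$ periods changes its law by at most $K/T_K\to0$ in total variation. Second, on average at most $1+\lambda H$ of a player's records change in a period. So if $L=o(K)$, then $d(\mu(\theta),\mu(\theta+l))\to0$ in probability, uniformly in $l\le L$.

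**Definition 4** Given $\mu$, player $i$'s *benchmark* $b^i$ is the highest evaluation in the support of $\mu^i$. Her *reach* is
$$r^i=\max\{f^i(1,w):w\in[0,1]^{H-1},\ f^i(0,w)\le b^i\}.$$

In the limit, the benchmark ignores any set of $o(K)$ options. The reach is the highest evaluation that one mistake can give to a record evaluated at most $b^i$. Clearly
$$f^i(1,b^i,\dots,b^i)\le r^i\le b^i+\delta,\tag{2}$$
so $r^i>b^i$ whenever $b^i<1$.

**Lemma 2** *For almost every $\mu$ the following hold.*

*(a) $Q_\mu$ is invariant under the time shift.*

*(b) $Q_\mu$-almost surely $b^i\le a^i_0\le e^i_0$, and $b^i\le x^i_0$ if period $0$ is settled.*

*(c) Let $O$ be an open neighborhood of $\mu$, let $U\subset[0,1]^n$ be open, and let $D\subset Z$ be closed. Suppose that, for all large $K$, the probability of $\zeta(t)\in D$ is at least $p$ from every state with $\mu(t)\in O$ and $a(t)\in U$. Then $Q_\mu(D)\ge p\,Q_\mu(a_0\in U)$.*

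**Proof.** (a) By the two facts above, the law of $(\mu(\theta),\zeta(\theta+1))$ also converges to $Q$.

(b) The benchmark is lower semicontinuous in $\mu$, and $a^i(\theta)$ is the benchmark of $\mu(\theta)$. Next, $a^i(\theta)\le e^i(\theta)$ unless a mistake hits a given best record. Finally, if $\theta$ is settled, then $e^i(\theta+H)=x^i(\theta)$ unless a mistake hits the record in use. These exceptions have vanishing probability. All three conditions define closed sets, so they hold under $Q$. By (a), $b^i\le e^i_H$ almost surely, which gives the last claim.

(c) Let $\psi\ge0$ be continuous on $\mathcal M$ and vanish outside $O$. For large $K$,
$$\mathbb E\big[\psi(\mu(\theta))\,1\{\zeta(\theta)\in D\}\big]\ge p\,\mathbb E\big[\psi(\mu(\theta))\,1\{a(\theta)\in U\}\big].$$
The left integrand is upper semicontinuous and the right one lower semicontinuous, so the inequality holds under $Q$. This proves the claim for almost every $\mu\in O$.

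To obtain a single null set, take $O$ from a countable base and $p$ rational, and take $U$ and the complement of $D$ to be finite unions of basic open sets. The general case follows by approximating $U$ and $p$ from below and $D$ from above. $\square$

The next two proofs count options over a window of $L$ periods. The window will be long, but too short for $\mu(t)$ to move.

Given a compact set $F\subset\mathcal M$, let $G(t)$ be the event that $d(\mu(t),F)\le\eta_K$. We let $\eta_K\to0$ slowly enough that $\mathbb P(G(\theta))\to\Pi(F)$. The law of $(\mu(\theta),\zeta(\theta))$ restricted to $G(\theta)$ then converges to $Q$ restricted to $F\times Z$. Indeed, any limit point is dominated by $Q$, is carried by $F\times Z$ and has mass $\Pi(F)$.

Let $L=o(K)$. For every $\eta>0$, uniformly in $l\le L$,
$$\mathbb P\big(G(\theta)\setminus G(\theta+l)\big)\le\Pi\{d(\mu,F)\le\eta\}-\Pi(F)+o(1).$$
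The two events have asymptotically equal probabilities. Letting $\eta\to0$, we see that the probability of their symmetric difference vanishes. Hence, for bounded measurable $g$,
$$\mathbb E\Big[1_{G(\theta)}\frac1L\sum_{l<L}g(\mu(\theta+l),\zeta(\theta+l))\Big]=\mathbb E\big[1_{G(\theta)}\,g(\mu(\theta),\zeta(\theta))\big]+o(1).\tag{3}$$

Suppose, finally, that $A$ is a closed set of pairs $(s,m)$ with $\mu^i(A)=0$ for all $\mu\in F$. By upper semicontinuity and compactness, the number of options in $A$ is $o(K)$ uniformly on $G(t)$. We can then choose $L\to\infty$ with $L=o(K)$ so that this number is $o(L)$. We say that such an $L$ is *adapted* to $A$.

The first count shows that every kind of record is present below the benchmark, and that each player keeps returning to her benchmark.

**Lemma 3** *For almost every $\mu$, the support of $\mu^i$ is $S^i\times\{m:f^i(m)\le b^i\}$. Moreover, if $b^i<1$, then $Q_\mu(a^i_0<\gamma)>0$ for every $\gamma>b^i$.*

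**Proof.** We first establish the following for almost every $\mu$.

$(*)$ If $(s,m)$ is in the support of $\mu^i$ and $m'$ differs from $m$ in one item, then either $(s,m')$ is in the support of $\mu^i$, or $f^i(m')$ is in the support of the law of $e^i_0$ under $Q_\mu$.

If $(*)$ fails at $\mu$, there are disjoint open boxes $W\ni(s,m)$ and $W'\ni(s,m')$, differing only in the interval for one item, such that
$$\mu^i(W)>0,\qquad\mu^i(\overline{W'})=0,\qquad Q_\mu\big(e^i_0\in f^i(\overline{W'})\big)=0.\tag{4}$$
The boxes can be taken from a countable family. So if $(*)$ fails with positive probability, one pair of boxes satisfies (4) throughout a compact set $F$ with $\Pi(F)>0$.

Take $L$ adapted to $\overline{W'}$, and let $Y(t)$ be the number of options in $W'$ at the start of period $t$. Consider periods $\theta,\dots,\theta+L-1$. The number of times a mistake moves an option from $W$ into $W'$ is at most the sum of three terms:

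- $Y(\theta+L)$;
- the number of mistakes that hit options in $W'$;
- the number of periods with $e^i(t)\in f^i(\overline{W'})$.

Multiply by $1_{G(\theta)}/L$ and take expectations. Let $B$ be the interval in which $W'$ differs from $W$. Given the past, the expected number of such moves in period $t$ is at least $\lambda(1-\varepsilon)^{H-1}\nu^i(B)\,\mu^i(t)(W)$. By (3), the left side has lower limit at least $\lambda\nu^i(B)\int_F\mu^i(W)\,d\Pi>0$.

On the right, the expected number of mistakes hitting $W'$ in period $t$ is $\lambda H\mu^i(t)(W')$. The second and third terms therefore vanish by (3) and (4). The variable $1_{G(\theta)}Y(\theta+L)/L$ has bounded second moment, because $Y$ grows by at most $L$ plus the number of mistakes. It is $o(1)$ on $G(\theta+L)$, and $G(\theta)\setminus G(\theta+L)$ has vanishing probability. So the first term vanishes too. This contradiction proves $(*)$.

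By richness, for each $s\in S^i$ the support of $\mu^i$ contains some $(s,m)$. If $b^i=0$, then $m=0$ and the first claim follows. Suppose $b^i>0$. Since $e^i_0\ge b^i$, property $(*)$ shows that the support is closed under changes of one item that leave the evaluation below $b^i$. Set the nonzero items of $m$ to zero one at a time, and then raise the items one at a time. This reaches every record evaluated below $b^i$. Taking the closure gives the first claim.

For the second, raise one item of $(b^i,\dots,b^i)$ slightly, so that the evaluation lies in $(b^i,\gamma)$. The resulting record is outside the support. Hence $(*)$ gives $Q_\mu(e^i_0<\gamma)>0$, and $a^i_0\le e^i_0$. $\square$

The second count shows that a player does not switch to options at or beyond her reach.

**Lemma 4** *For almost every $\mu$ with $b^i<1$, we have $Q_\mu(\chi^i_0=1,\ e^i_0\ge r^i)=0$.*

**Proof.** Write $m^{h,z}$ for the record $m$ with item $h$ replaced by $z$. Put
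$$\phi_y(\mu)=\lambda\sum_{h=1}^H\iint1\{f^i(m^{h,z})\ge y\}\,\nu^i(dz)\,\mu^i(ds,dm).$$
This is bounded and upper semicontinuous in $\mu$. Given the past, the expected number of records that forgetting alters and leaves above $y$ in period $t$ is at most $\phi_y(\mu(t))+O(1/K)$. The error term covers records with several mistakes.

Let $F$ be a compact subset of $\{b^i<y\}$, and take $L$ adapted to $\{f^i\ge y\}$. Apply Lemma 1 to the window starting at $\theta$. Multiplying by $1_{G(\theta)}/L$, taking expectations and using (3), we get
$$\int_FQ_\mu(\chi^i_0=1,\ e^i_0>y)\,d\Pi\le c\int_F\phi_y\,d\Pi.$$
The limit is justified because the event on the left is open. As $F$ is arbitrary, $Q_\mu(\chi^i_0=1,\ e^i_0>y)\le c\,\phi_y(\mu)$ for almost every $\mu$ and every rational $y>b^i$.

Let $y$ increase to $r^i$. Then $\phi_y(\mu)$ decreases to $\phi_{r^i}(\mu)$. On the support of $\mu^i$ we have $f^i(m^{h,z})<f^i(m^{h,1})\le r^i$ for $z<1$. Since $\nu^i$ has no atom at $1$, the limit is zero. $\square$

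From now on $\mu$ denotes a point at which Lemmas 2–4 hold. We shall use mistakes to steer the players.

A *target* for player $i$ is a pair $(s,m')$, where $s\in S^i$ is arbitrary and $m'$ differs in one item from a record $m$ with $f^i(m)\le b^i$. She *plants* the target in a period if she makes exactly one mistake, and this mistake puts an option into a prescribed small neighborhood of $(s,m')$.

By Lemma 3, any box $W$ around $(s,m)$ holds a fraction of her options that is bounded away from zero when $\mu(t)$ is near $\mu$. For a small box $W$ and a small interval $B$ around the new item, the probability of planting is at least
$$\mu^i(t)(W)\,\lambda\,(1-\lambda/K)^{KH}\,\nu^i(B).$$
This is bounded away from zero as $K\to\infty$. So is the probability that she makes no mistake.

A *script* prescribes, for a bounded number of periods, that certain players plant targets from a fixed finite list and that certain players make no mistakes. It may depend on the state in which it starts. It alters only a bounded number of these players' records. Hence there are a neighborhood $O$ of $\mu$ and a $p>0$ such that, for large $K$, the script is followed with probability at least $p$ from every state with $\mu(t)\in O$.

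**Lemma 5** *For almost every $\mu$ and every $i$, $b^i\ge v^i-\omega$.*

**Proof.** Suppose that $b^i<y<v^i-\omega$, and let $s$ be a maxmin strategy. Options with strategies near $s$ always give recorded payoffs of at least $y$. Choose $z\in(b^i,y)$, let $m'=(z,b^i,\dots,b^i)$, and choose $\gamma\in(b^i,f^i(m'))$. Note that $\gamma<y$.

Start from a state with $a^i(t)<\gamma$. Let player $i$ plant $(s,m')$, so accurately that the new record is evaluated above $\gamma$ and has all its items below $y$. Let her make no mistakes in the next $H-1$ periods. She chooses the planted option and uses it $H$ times, since each play raises its evaluation. All its items are then at least $y$.

This remains so, whether or not she uses the option, until a mistake hits it. For any fixed $R$, the probability of such a mistake within $R$ periods tends to zero. By Lemmas 2(c) and 3,
$$Q_\mu\big(a^i_0\le\gamma,\ \ a^i_l\ge y\text{ for }H\le l\le H+R\big)\ge\tfrac p2\,Q_\mu(a^i_0<\gamma)>0,$$
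where $p$ does not depend on $R$. Letting $R\to\infty$, we find that with positive probability the path starts in $\{a^i_0\le\gamma\}$ and returns there only finitely often. Since $Q_\mu$ is shift invariant, this contradicts the Poincaré recurrence theorem. $\square$

False memories can make even a safe strategy look bad. The maxmin bound of Huck and Sarin survives nevertheless.

**Proposition 2** *In every game and for every $\lambda>0$, settled periods in which some player $i$ receives less than $v^i-2\omega$ have frequency zero.*

**Proof.** By Lemmas 2(b) and 5, the event that period $0$ is settled and $x^i_0<v^i-\omega$ has $Q$-probability zero. This event is closed because $V$ is finite, so its probability at time $\theta$ tends to zero. Finally, true payoffs are within $\omega$ of recorded ones. $\square$

## 5 The Core

We now turn from individuals to coalitions.

**Definition 5** A profile $s$ is in the *$\kappa$-approximate core* if there is no nonempty coalition $J$ with a joint strategy $\hat s^J$ such that
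$$u^j(\hat s^J,\hat s^{-J})>u^j(s)+\kappa\qquad\text{for all }j\in J\text{ and all }\hat s^{-J}.$$

For $\kappa=0$ this is Aumann's α-core in pure strategies. With two players, the α-core consists of the profiles that are weakly Pareto efficient and give each player at least her maxmin payoff.

**Definition 6** A player is a *veto player* if, for every coalition $J\ne I$ containing her and every $s^{-J}$, there are $\hat s^J$ and $i\notin J$ with $u^i(\hat s^J,s^{-J})\le v^i$.

In a two-player game both players are veto players, by the definition of the maxmin payoff.

Given $\mu$, call a coalition $J$ *exposed* if $Q_\mu(a^j_0<r^j\text{ for all }j\in J)>0$. This means that at times one mistake each can direct all its members to any strategies. Lemma 3 shows that single players are exposed, but they might be so at different times. The veto player rules this out.

**Lemma 6** *Suppose that $\Gamma$ has a veto player. For almost every $\mu$ with $b^i\le\bar u$ for all $i$, the coalition $I$ is exposed.*

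**Proof.** By (2) and Lemma 3, the veto player alone is exposed. It suffices to show that any exposed coalition $J\ne I$ containing her can be enlarged.

For $i\notin J$, conditions (1) and (2) and Lemma 5 give $r^i>b^i+2\omega\ge v^i+\omega$. Choose $y^i\in(v^i+\omega,r^i)$. By Definition 6, compactness and continuity, there is a finite list of joint strategies of $J$ with the following property. For every $s^{-J}$ there are an $\hat s^J$ in the list and an $i\notin J$ whose recorded payoff is below $y^i$ whenever the outsiders play $s^{-J}$ and $J$ plays within a fixed small distance of $\hat s^J$.

For $j\in J$, let $w^j$ attain the maximum in the definition of $r^j$. Choose $\gamma^j\in(f^j(\bar u,w^j),r^j)$ so close to $r^j$ that
$$Q_\mu(a^j_0<\gamma^j\text{ for all }j\in J)>0.$$
The record $(w^j,1)$, whose oldest item is $1$, differs in one item from $(w^j,0)$ and can therefore be planted. A record close to it is evaluated above $\gamma^j$. After one play its oldest item is gone, and its evaluation is below $\gamma^j$ whatever the payoff.

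Start from a state with $a^j(t)<\gamma^j$ for all $j\in J$. Let $s^{-J}$ be the strategies of the outsiders' options in use, and take the corresponding $\hat s^J$ from the list. In each of the periods $t,\dots,t+H$, let every $j\in J$ plant $(\hat s^j,(w^j,1))$, and let the outsiders make no mistakes. Each member then chooses the newly planted option in each of these periods, and begins each of them with $a^j<\gamma^j$.

Either some outsider switches in one of these periods, or none does. In the second case, some outsider $i$ records $H$ consecutive payoffs below $y^i$ and still keeps her option, so $e^i(t+H)\le y^i$. In both cases $\zeta(t)$ lies in the closed set of paths such that, for some $l\le H$ and some $i\notin J$,
$$a^j_l\le\gamma^j\text{ for all }j\in J,\qquad\text{and}\qquad\chi^i_l=1\ \text{ or }\ e^i_l\le y^i.\tag{5}$$

By Lemma 2(c) this set has positive $Q_\mu$-probability. By shift invariance, (5) has positive probability with $l=0$ for some $i$. On that event $e^i_0<r^i$ almost surely, by Lemma 4 if $i$ switches and by the choice of $y^i$ otherwise. Since $a^i_0\le e^i_0$, the coalition $J\cup\{i\}$ is exposed. $\square$

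**Lemma 7** *For almost every $\mu$, no exposed coalition $J$ has a joint strategy $\hat s^J$ with $u^j(\hat s^J,s^{-J})>r^j+\omega$ for all $j\in J$ and all $s^{-J}$.*

**Proof.** Suppose that $J$ and $\hat s^J$ are a counterexample. There are numbers $y^j>r^j$ such that each member's recorded payoff is at least $y^j$ whenever $J$ plays near $\hat s^J$. Choose $\gamma^j<r^j$ with $Q_\mu(a^j_0<\gamma^j\text{ for all }j\in J)>0$.

Let $w^j$ attain the maximum in the definition of $r^j$. This time arrange the record $m^j=(1,w^j)$ in decreasing order, so that its lowest items are dropped first. If it receives payoffs of at least $y^j$, its evaluation never falls below $r^j$. Indeed, the evaluation does not fall while the dropped items are at most $y^j$. Once a larger item is dropped, all remaining items are at least $y^j$. By continuity, records close to $m^j$ stay above $\gamma^j$.

Start from a state with $a^j(t)<\gamma^j$ for all $j\in J$. Let each member plant $(\hat s^j,m^j)$ and then make no mistakes for $H-1$ periods. Let $O$ and $p$ belong to this script. All members use their planted options for $H$ periods. At the start of period $t+H$, each has a record in use whose items are all at least $y^j$, and her other records are evaluated below $\gamma^j$.

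We show that this situation persists. Let $A^j$ be the closed set of options that a change in one item can lift to an evaluation of at least $y^j$. Since $y^j>r^j$, we have $\mu^j(A^j)=0$. Given $R$, shrink $O$ to the open neighborhood of $\mu$ on which each $A^j$ has mass below $1/(4nR\lambda H)$.

For large $K$, with probability at least $1/2$, none of the following happens to any member $j$ in the next $R$ periods:

- a mistake on an option in $A^j$;
- a mistake on her option in use;
- two mistakes on the same option.

The first has total probability at most $1/4+o(1)$, and the other two have probability $O(1/K)$. If none happens, each member's unused options stay below $y^j$, so no member switches.

Fix $j\in J$. Lemma 2(c) shows that
$$Q_\mu\big(a^j_0\le\gamma^j,\ \ a^j_l\ge y^j\text{ for }H\le l\le H+R\big)$$
has a positive lower bound that does not depend on $R$. As in Lemma 5, this contradicts the recurrence theorem. $\square$

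We can now prove the main result.

**Proposition 3** *In the model of Section 2, suppose that $\Gamma$ has two players or, more generally, a veto player. For every $\lambda>0$, settled periods in which play lies outside the $(\delta+2\omega)$-approximate core have frequency zero. Consequently, periods in which play lies outside this set have frequency at most $C\lambda$.*

**Proof.** Let $X$ be the set of vectors $x\in V^n$ such that no coalition can guarantee each of its members $j$ more than $x^j+\delta+\omega$.

Consider a typical point $(\mu,\zeta)$ under $Q$ at which period $0$ is settled. By Lemma 2(b), $b^i\le x^i_0\le\bar u$ for all $i$. By Lemma 6, the coalition $I$ is exposed, and hence so is every coalition. By Lemma 7, no coalition can guarantee each of its members more than $r^j+\omega$. Since $r^j\le b^j+\delta\le x^j_0+\delta$, we conclude that $x_0\in X$.

The event that period $0$ is settled and $x_0\notin X$ is closed and has $Q$-probability zero. Its probability at time $\theta$ therefore tends to zero. If $x(t)\in X$, the profile played in period $t$ is in the $(\delta+2\omega)$-approximate core, because true payoffs are within $\omega$ of recorded ones. This proves the first claim. The second follows from Proposition 1. $\square$

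The proposition allows players to differ in their rules and in their false memories. It requires no optimism: $\nu^i$ may put nearly all its weight on $0$.

**Corollary 1** *Each of the following holds outside a set of periods of frequency at most $C\lambda$.*

*a) Let $\Gamma$ be a finite game with a veto player, and let $\delta$ be less than every positive difference between two payoffs of the same player. Then play is in the α-core. In particular, both players cooperate in the Prisoner's Dilemma, and they obtain the Pareto-dominant payoffs in any two-player game of common interest.*

*b) Consider a Cournot oligopoly with $n$ firms, a common constant marginal cost and quantities in $[0,\bar q]$. Let inverse demand be continuous and vanish from total output $\bar q$ onwards, and rescale all profits into $[0,1)$ by one increasing affine map. Then total profit is within $n(\delta+2\omega)$ of its maximum.*

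**Proof.** a) Here $\omega=0$, and any strict improvement exceeds $\delta$. In the Prisoner's Dilemma, mutual defection is blocked by the pair, and unilateral cooperation by the cooperator. In a game of common interest, the pair blocks every outcome without the dominant payoffs.

b) A firm's maxmin payoff corresponds to zero profit. By producing $\bar q$, any firm holds all others to at most this level, so it is a veto player. Let $\kappa=\delta+2\omega$. In the $\kappa$-approximate core, no firm is more than $\kappa$ below zero profit. Any division of monopoly profit into nonnegative shares is feasible. So if total profit fell short by more than $n\kappa$, every firm could be given more than $\kappa$ extra. $\square$

## 6 Discussion

Our result rests on letting menus grow as mistakes become rare. The usual analysis of stochastic stability fixes the menu first, and for the same players it can give the opposite answer. Consider the Prisoner's Dilemma below, where $0<g_0<g_1<g_2<g_3<1$.

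| | cooperate | defect |
|---|---|---|
| **cooperate** | $g_2,\ g_2$ | $g_0,\ g_3$ |
| **defect** | $g_3,\ g_0$ | $g_1,\ g_1$ |

Huck and Sarin obtain defection for the minimum rule and for $H=1$. The same holds for our rules.

**Proposition 4** *Suppose that $\delta<g_1-g_0$, and fix menus that contain both strategies. As $\varepsilon\to0$, the long-run fraction of periods with mutual defection tends to one.*

**Proof.** Call a state *at rest* if it does not change in the absence of mistakes. Without mistakes the number of switches is bounded by Lemma 1, so a rest state is reached within a bounded time.

Suppose that one mistake occurs at a rest state with mutual defection. The other player keeps receiving at least $g_1$ and never switches. The player who made the mistake retains a defecting option evaluated at least $g_1-\delta>g_0$, so she cannot come to rest cooperating. Reaching a rest state with another outcome therefore takes two mistakes within a bounded time. The expected wait is at least of order $\varepsilon^{-2}$.

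Now take a rest state at which player $i$ cooperates. In all records not in use, let successive mistakes replace every item of at least $g_0$ by a value below $g_0$. Next, in one defecting record of player $i$, let them raise items above $g_3$, starting with the most recent, until she switches to it. Her opponent does not switch, since the opponent's other options are evaluated below $g_0$. Nor does $i$ switch back: her new evaluation rises while the low items are dropped, and afterwards all items exceed her former payoff. Repeat the procedure for the opponent if necessary.

This takes a bounded number of mistakes. Each has conditional probability bounded away from zero, given that a mistake occurs. So a rest state with mutual defection is reached in expected time $O(\varepsilon^{-1})$. The process is at rest in all but a fraction $O(\varepsilon)$ of periods, and the claim follows. $\square$

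Apart from the limit taken and the rounding of payoffs, we depart from the basic model of Huck and Sarin in three ways.

First, they replace a forgotten item by a payoff that the same strategy could have given. We use the variant with arbitrary replacements that they mention in their discussion. It gives all of a player's strategies the same reach, which is what allows any of them to be planted. We do not know whether Proposition 3 holds under their original assumption.

Second, ties favor the option in use, whereas they break ties at random. This is used in Lemma 1.

Third, our rules are symmetric, continuous and strictly increasing. This excludes the minimum and maximum rules. For those rules a single item can move the evaluation across the whole range, so the bound in Proposition 3 would say nothing.

The veto player cannot simply be dropped, because the core may then be empty. If any two of three players can divide a pie as they wish, the $\kappa$-approximate core is empty when $\kappa$ is less than one sixth of the pie. Whether Pareto efficiency alone survives without a veto player is open.

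Finally, the result is asymptotic. The horizon needs only to be a large multiple of $K$, but our compactness argument does not say how large this multiple, or $K$ itself, must be. The constant $C$ grows with $H$, so $\lambda$ must be chosen after $H$. Nor do we determine which point of the core is played when there are several.

## 7 Conclusion

Huck and Sarin showed that players with limited memory secure their maxmin payoffs. With large menus, occasional false memories of wide range, and little weight on any one item, these players come close to securing what each coalition can guarantee. This holds in all two-player games and in all games with a veto player. The aspiration level that other models of efficient learning assume arises here on its own, from the imperfect records of the options that a player is not using.
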